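\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks[2]

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Note on solving dynamic many-to-one matching models with linear transferable utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a matching market in which firms have many positions. Positions reopen one at a time, at a common exogenous rate $\delta$, and firms refill them subject to logit shocks. Workers' shocks may have any density with full support and finite mean. For every production function and every discount factor below one, we show that the equilibrium is unique and converges geometrically to a unique stationary equilibrium. The modulus does not depend on the population masses or on workers' preferences. When workers are gross substitutes and firms are myopic, the modulus is $1-\delta$, whatever the size of the firms and of the shocks. For myopic firms with any other concave technology and interchangeable positions, the worst-case modulus tends to one as the shocks vanish. Finally, when workers' own-elasticities are bounded, adjusting each wage by the log-ratio of demand and supply solves the model, even if workers are complements.
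\end{abstract}

\section{Introduction}
In this note, we solve a class of matching models with linear transferable utility in which firms employ many workers and look ahead. Matches end at a common exogenous rate, at most one per firm and period. The vacancies are filled at market-clearing wages, subject to logit shocks on the firms' side. Our main finding is that the whole market inherits the speed with which a single firm adjusts its workforce at given wages, as measured by an entropy inequality. Neither market clearing nor foresight changes the resulting modulus.

Our starting point is \cite{andersen2024}, who solves the one-to-one model of \cite{choo2006} and \cite{galichon2022} by adjusting each wage by the log-ratio of demand and supply. That model is static, each firm is a single job, and the argument relies on all alternatives being substitutes. Once a firm has several jobs, the value of a hire depends on present and future co-workers, and labor demand need not satisfy substitutability. It is then unclear whether the stationary equilibrium is unique, whether job-by-job hiring leads to it, and whether the wage iteration finds it.

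We answer the three questions as follows. First, for arbitrary complementarities and any discount factor below one, the equilibrium converges to a unique stationary equilibrium. The modulus is explicit, and it does not deteriorate when few agents choose their outside option (Theorem \ref{thm_main}). Second, under the gross substitutes condition of \cite{kelso1982}, myopic hiring converges at the rate of labor turnover. With forward-looking firms, surplus approaches its maximum at the same rate, up to an error proportional to the scale of the firms' shocks. For myopic firms with concave technologies and interchangeable positions, gross substitutes is also necessary for a modulus that is uniform over markets and scales of the shocks (Theorem \ref{thm_gs}). Third, if the workers' own-elasticities are bounded, the log-ratio iteration with an explicit step computes both the stationary wages and the transition path (Theorem \ref{thm_iter}).

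The closest model is that of \cite{corblet2025}, who study repeated one-to-one matching with general transitions between types. They prove that a stationary equilibrium exists and propose algorithms to compute it. Our transitions are more special, and in return we obtain uniqueness, global stability, and convergence of the algorithm. For static many-to-one markets, existence is known under gross substitutes \citep{kelso1982} and, with a continuum of agents, under complementarities \citep{azevedo2018}.

General stability results for forward-looking economies require patient agents \citep{scheinkman1976, cardaliaguet2019}, and without patience almost any dynamics can be optimal \citep{boldrin1986}. The idea that symmetry or a potential can take the place of patience appears in \cite{magill1979} and \cite{hofbauer1999}, and for mean field games in \cite{hofer2026}. Our proof uses this idea, and adds a way to transfer an entropy inequality for one firm to the equilibrium path without loss in the modulus. The inequalities for one firm are not new. The general one is due to \cite{holley1987}. The one for gross substitutes combines a theorem of \cite{branden2020} with an argument of \cite{cryan2021}, who build on \cite{anari2019}.

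Section \ref{sec_model} sets up the model, and Section \ref{sec_results} states the assumptions and the theorems. Section \ref{sec_discussion} explains the mechanism and goes through three special cases. Section \ref{sec_conclude} lists what remains open. The proofs are in the appendices.

\section{Model}\label{sec_model}
There are finite sets $\X$ and $\Y$ of worker and firm types, with masses $n_x>0$ and $m_y>0$. Adding the outside option $0$ gives $\X_0$ and $\Y_0$. Time is $t=0,1,\dots$, and the discount factor is $\rho\in[0,1)$. We call firms myopic if $\rho=0$.

A firm of type $y$ has $r_y\geq1$ positions. Its workforce is a vector $k\in\X_0^{r_y}$, where $k_j=0$ means that position $j$ is empty. It produces $f_y(k)$ per period, where $f_y$ is any real function.

The turnover rate is $\delta\in(0,1)$, and periods are short enough that $\delta r_y\leq1$ for all $y$. At the start of a period, with probability $\delta r_y$, one uniformly drawn position of the firm reopens and its incumbent, if any, enters the market. A worker without a job enters the market with probability $\delta$. The market thus contains a mass $\delta n_x$ of workers of type $x$ and a mass $\delta r_ym_y$ of vacancies of type $y$. The wage $w_{t,xy}$ is the present value of the payments agreed when a match forms in period $t$. Outside options carry no wage.

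A worker's choice does not affect the date of her next visit to the market. She therefore solves a static problem with amenities $\beta_{xy}$, where $\beta_{x0}=0$, and shocks $\varepsilon_{xy}$ that are drawn anew at each visit. Define
\begin{equation*}
G(w)=\sum_{x\in\X}n_x\,\E\max_{y\in\Y_0}\big\{\beta_{xy}+w_{xy}+\varepsilon_{xy}\big\},\qquad S_{xy}(w)=n_xp_{xy}(w),
\end{equation*}
where $p_{xy}$ is the choice probability. Supply in period $t$ is $\delta S(w_t)$.

A firm with a vacancy draws one shock for each $x\in\X_0$. These shocks are independent across alternatives and vacancies, and they are extreme value type-1 (EV1) with mean zero and scale $\sigma_y>0$. We drop the index $y$ when discussing one type of firm. Let $V_t(k)$ be the value of workforce $k$ after hiring in period $t$, and let $(x,k_{-j})$ denote $k$ with $x$ in position $j$. Given a bounded wage sequence, $V$ is the unique bounded solution of
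\begin{align}
V_t(k)&=f(k)+\rho\Big[(1-\delta r)V_{t+1}(k)+\delta\sum_{j=1}^rZ_{t+1,j}(k_{-j})\Big],\label{eq_bellman}\\
Z_{t,j}(k_{-j})&=\sigma\log\sum_{x\in\X_0}\exp\big[(V_t(x,k_{-j})-w_{t,x})/\sigma\big].\nonumber
\end{align}
Write $w(k)=\sum_jw_{k_j}$, and define a distribution over workforces by
\begin{equation*}
\gamma_t(k)\propto\exp\big[(V_t(k)-w_t(k))/\sigma\big].
\end{equation*}
The firm fills position $j$ with type $x$ with the conditional probability $\gamma_t(x\mid k_{-j})$.

The state $\nu_t=(\nu_{t,y})_{y\in\Y}$ is the distribution of workforces at the start of period $t$. It evolves according to
\begin{equation}\label{eq_motion}
\nu_{t+1}=(1-\delta r)\nu_t+\delta\sum_{j=1}^r\nu_t^j,\qquad \nu_t^j(k)=\nu_t(k_{-j})\,\gamma_t(k_j\mid k_{-j}).
\end{equation}
Demand is $\delta D_t$, and employment is $\mu(\nu_t)$, where
\begin{equation*}
D_{t,xy}=m_y\sum_j\nu^j_{t,y}(k_j=x),\qquad \mu_{xy}(\nu)=m_y\sum_j\nu_y(k_j=x).
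\end{equation*}
Hence $\mu(\nu_{t+1})=(1-\delta)\mu(\nu_t)+\delta D_t$. A state is \emph{feasible} if $\sum_y\mu_{xy}(\nu)\leq n_x$ for all $x$. An \emph{equilibrium} from a feasible $\nu_0$ is a bounded wage sequence such that
\begin{equation*}
S_{xy}(w_t)=D_{t,xy}\quad\forall\;(x,y)\in\X\times\Y,\;t\geq0.
\end{equation*}
All states along an equilibrium are feasible. The equilibrium is \emph{stationary} if $w_t$ and $\nu_t$ are constant.

For later use, let $a=1-\rho(1-\delta)$, so that $1/a$ is the expected discounted duration of a match. Define also
\begin{equation*}
\U(\mu)=\inf_w\big\{G(w)-\langle\mu,w\rangle\big\},\qquad B(\mu,w)=G(w)-\langle\mu,w\rangle-\U(\mu)\geq0.
\end{equation*}
As in \cite{galichon2022}, the concave function $\U$ is the workers' non-wage payoff when they sort according to $\mu$. The term $B(\mu,w)$ is what they lose at wages $w$ by doing so.

\section{Results}\label{sec_results}
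The following assumption is maintained throughout.

\begin{assumption}[Full support]\label{ass_support}
The workers' shocks, $\varepsilon_{x\cdot}$, have an absolutely continuous distribution with full support and finite mean.
\end{assumption}

It implies that $G$ is strictly convex and continuously differentiable, with $\nabla G=S>0$. Moreover, $B(S(w),w)=0$, and $\U(\mu(\nu))$ is bounded over feasible states.

We measure the distance from a stationary equilibrium $(w^*,\nu^*)$ by
\begin{equation*}
d(\nu)=\sum_ym_y\sigma_y\KL(\nu_y\|\nu_y^*)+B(\mu(\nu),w^*),
\end{equation*}
where $\KL$ is relative entropy. With $\osc h=\max h-\min h$, we measure the interaction between co-workers by the distance of output from additivity,
\begin{equation*}
\Delta_y=\min_{\phi_1,\dots,\phi_{r_y}}\osc\Big(f_y(k)-\sum_j\phi_j(k_j)\Big).
\end{equation*}

\begin{thm}\label{thm_main}
Under Assumption \ref{ass_support}, for any production functions and any $\rho\in[0,1)$, there is a unique stationary equilibrium $(w^*,\nu^*)$, and a unique equilibrium from each feasible $\nu_0$. Along the latter, $w_t\to w^*$ and
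\begin{equation}\label{eq_rate}
d(\nu_t)\leq\frac{\theta^t}{(1-\rho\theta)^2}\,d(\nu_0),\qquad\theta=1-\kappa\delta,
\end{equation}
where $\kappa=\min_y\exp(-\Delta_yT_y/\sigma_y)$ and $T_y=\min\big\{\frac{1}{1-\rho},\frac{1+\log r_y}{\delta}\big\}$.
\end{thm}

The constant $\kappa$ is small when interactions are strong relative to the shocks. The next theorem identifies the technologies for which myopic hiring is fast nonetheless. Positions are \emph{interchangeable} if $f_y(k)=F_y(\ell)$, where $\ell\in\mathbb{Z}_+^{\X_0}$ counts the entries of $k$ of each type, empty positions included. A state is \emph{exchangeable} if it is invariant under permutations of the positions, which can be arranged by labeling them at random. We call $F_y$ \emph{concave} if it is the restriction of a concave function. Let $\mathbf 1_i$ be the $i$th unit vector.

\begin{assumption}[Gross substitutes]\label{ass_gs}
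Positions are interchangeable. For all $y$, all head counts $\ell,\ell'$, and every $i\in\X_0$ with $\ell_i>\ell'_i$, there is $i'\in\X_0$ with $\ell_{i'}<\ell'_{i'}$ such that
\begin{equation*}
F_y(\ell)+F_y(\ell')\leq F_y(\ell-\mathbf 1_i+\mathbf 1_{i'})+F_y(\ell'+\mathbf 1_i-\mathbf 1_{i'}).
\end{equation*}
\end{assumption}

This exchange property is known as M-concavity. It is the condition of \cite{kelso1982} with each worker treated as a separate good \citep{fujishige2003, murota2003}. Define the flow surplus, excluding the firms' shocks, by
\begin{equation*}
W(\nu)=\sum_ym_y\E_{\nu_y}f_y+a\,\U(\mu(\nu)),
\end{equation*}
and let $\overline W$ be its maximum over feasible states.

\begin{thm}\label{thm_gs}
Let Assumption \ref{ass_support} hold.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass_gs}, if $\rho=0$ and $\nu_0$ is feasible and exchangeable, the equilibrium satisfies
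\begin{equation*}
d(\nu_t)\leq(1-\delta)^t\,d(\nu_0).
\end{equation*}
\item[(b)] Under Assumption \ref{ass_gs}, for any $\rho\in[0,1)$ and any feasible $\nu_0$, the equilibrium satisfies
\begin{equation*}
\overline W-W(\nu_t)\leq\frac{(1-\delta)^t}{a}\big[\overline W-W(\nu_0)\big]+\frac{a}{1-\rho}\sum_ym_yr_y\sigma_y\log|\X_0|.
\end{equation*}
\item[(c)] Let $\rho=0$, and let there be one type of firm, with interchangeable positions and a concave $F$ that violates Assumption \ref{ass_gs}. There is $\zeta>0$ such that the following holds for all small $\sigma$. If $\theta\in(0,1)$ satisfies $d(\nu_t)\leq\theta^td(\nu_0)$ for all $t$, all worker populations, and all feasible exchangeable $\nu_0$, then $1-\theta\leq e^{-\zeta/\sigma}$.
\end{enumerate}
\end{thm}

To compute the equilibrium, we impose the condition of \cite{andersen2024} on the workers only.

\begin{assumption}[Workers' own-elasticities are bounded]\label{ass_elas}
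The $p_{xy}$ are continuously differentiable, and there are constants $c_{xy}>0$ such that $c_{xy}\,\partial p_{xy}/\partial w_{xy}\leq p_{xy}$ at all wages.
\end{assumption}

With $\alpha_{xy}=c_{xy}/2$, consider the simultaneous update
\begin{equation}\label{eq_update}
w_{xy}\leftarrow w_{xy}+\frac{\alpha_{xy}\tau_y}{\alpha_{xy}+\tau_y}\log\left[\frac{D_{xy}}{S_{xy}}\right]\quad\forall\;(x,y)\in\X\times\Y.
\end{equation}
Let $\gamma^w$ be the distribution $\gamma_t$ when wages are constant and equal to $w$.

\begin{thm}\label{thm_iter}
Let Assumptions \ref{ass_support} and \ref{ass_elas} hold, and let the production functions be arbitrary.
\begin{enumerate}
\item[(a)] With $D=\mu(\gamma^w)$ and $\tau_y=\sigma_y(1-\rho)/(ar_y)$, iterating on Eq.~\eqref{eq_update} converges to $w^*$ from any initial guess. If $\rho=0$ and Assumption \ref{ass_gs} holds, the same is true with $\tau_y=\sigma_y$.
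\item[(b)] Let $\rho>0$, and fix a feasible $\nu_0$. Apply Eq.~\eqref{eq_update} to all dates at once, with $D=D_t$ and $\tau_y=\sigma_y(1-\rho)/(1-\rho+\rho\delta r_y)$. From any bounded initial sequence, the iterates converge at every date to the equilibrium wages.
\end{enumerate}
\end{thm}

\section{Discussion}\label{sec_discussion}
Theorem \ref{thm_main} rests on two facts. The first is that logit hiring resamples one position from the conditional law of $\gamma_t$, however forward-looking the firm is. Because of this, the stationary equilibrium maximizes a static potential,
\begin{align}
\Phi(\nu)&=\sum_ym_y\Phi_y(\nu_y)+a\,\U(\mu(\nu)),\label{eq_potential}\\
\Phi_y(\nu_y)&=\E_{\nu_y}f_y+\sigma_y(1-\rho)H(\nu_y)+\sigma_y\rho\delta\sum_jH_j(\nu_y).\nonumber
\end{align}
Here $H$ is the entropy of the workforce, and $H_j$ is the entropy of position $j$ given the other positions.

The second fact is that the market could always reproduce its current state, since the workers who separate are exactly those needed to refill the vacancies. The equilibrium does better than standing still, and an entropy inequality for a single firm bounds the gain from below. Wages cancel from this comparison. This is why the masses and the workers' preferences, including their outside options, do not enter $\theta$.

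\subsection{The one-job case}
If $r_y=1$, then $\Delta_y=0$, and the market in each period is that of \cite{andersen2024} with logit firms. Theorem \ref{thm_main} gives $\theta=1-\delta$. The same modulus holds for firms of any size with additive output. It cannot be lowered in general, because a fraction $(1-\delta)^t$ of the initial matches is still in place at date $t$.

\subsection{The gross substitutes case}
When $\rho=0$, we have $\gamma^w(k)\propto\exp[(f(k)-w(k))/\sigma]$. The stationary equilibrium is then the equilibrium of the static many-to-one model in which a firm chooses its whole workforce, with one EV1 shock for each $k$. Theorem \ref{thm_gs}(a) says that a sequence of one-to-one markets solves this model. If the largest firm has $r\geq2$ positions, we may take $\delta=1/r$, and $\lceil r\log(1/\epsilon)\rceil$ markets reduce the distance by a factor $\epsilon$. Arbitrarily strong substitution between co-workers thus gives the same modulus as no interaction at all.

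The proof of Theorem \ref{thm_iter} uses Assumption \ref{ass_elas} only through the matrix inequality $\nabla^2G\preceq\diag(S/\alpha)$. For logit workers with scale $\sigma_x^X$, this inequality holds with $\alpha_{xy}=\sigma_x^X$. The step for the static model is then $\sigma_x^X\sigma_y/(\sigma_x^X+\sigma_y)$. This is the step that \cite{andersen2024} uses for one-job firms, and under gross substitutes it works for firms of any size.

\subsection{The case of complements}
With complementarities, a firm may hold a workforce that no single replacement improves, although several replacements would. A myopic firm leaves such a trap only after an unusual shock. Theorem \ref{thm_gs}(c) shows that, with interchangeable positions, every concave technology outside the gross substitutes class is slow in some market. The exponential dependence of $\kappa$ on $1/\sigma_y$ in Theorem \ref{thm_main} is therefore unavoidable. Complementarities can make the initial sorting of workers very persistent, but in this model they cannot produce multiple stationary equilibria or cycles.

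\section{Conclusion}\label{sec_conclude}
With logit hiring and exogenous turnover, a market with multi-worker, forward-looking firms has a unique and globally stable stationary equilibrium. If the workers' own-elasticities are bounded, the log-ratio iteration computes it. Counterfactual predictions of the model therefore need no equilibrium selection rule.

Three limitations remain. The proofs use the EV1 distribution on the firms' side, fixed types, and a common separation rate, and we make no claim without them. The results count periods and iterations, while evaluating demand involves a sum over workforces, which is costly for large firms. Finally, we do not know whether gross substitutes gives a modulus in Eq.~\eqref{eq_rate} that is free of $\sigma_y$ when $\rho>0$. Theorem \ref{thm_gs}(b) gives such a rate only for surplus, and only up to its last term.

\newpage
\appendix
\section{Derivation of the potential}\label{app_potential}
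For distributions $\nu$ and $\gamma>0$ on $\X_0^r$, define
\begin{equation*}
Q_j(\nu\|\gamma)=\E_\nu\log\frac{\nu(k_j\mid k_{-j})}{\gamma(k_j\mid k_{-j})},\qquad Q=\sum_{j=1}^rQ_j.
\end{equation*}
By the chain rule, $\KL-Q_j$ is the relative entropy of the laws of $k_{-j}$. In particular, $0\leq Q_j\leq\KL$.

Fix a bounded wage sequence. The definitions of $\gamma_t$ and $Z_{t,j}$ give, for every $k$ and a bounded sequence of constants $\lambda_t$,
\begin{align*}
V_t(k)&=\sigma\log\gamma_t(k)+w_t(k)+\lambda_t,\\
Z_{t,j}(k_{-j})&=V_t(k)-w_{t,k_j}-\sigma\log\gamma_t(k_j\mid k_{-j}).
\end{align*}
Inserting these into Eq.~\eqref{eq_bellman} yields
\begin{align*}
f(k)={}&\sigma\log\gamma_t(k)-\rho\sigma\log\gamma_{t+1}(k)+\rho\delta\sigma\sum_j\log\gamma_{t+1}(k_j\mid k_{-j})\\
&+w_t(k)-\rho(1-\delta)w_{t+1}(k)+\lambda_t-\rho\lambda_{t+1}.
\end{align*}
Take the expectation under an arbitrary $\nu$, and add the entropy terms of $\Phi_y$:
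\begin{align}
\Phi_y(\nu)={}&-\sigma\KL(\nu\|\gamma_t)+\rho\sigma(\KL-\delta Q)(\nu\|\gamma_{t+1})\nonumber\\
&+\E_\nu\big[w_t(k)-\rho(1-\delta)w_{t+1}(k)\big]+\lambda_t-\rho\lambda_{t+1}.\label{eq_firm}
\end{align}
For the workers, write $a\,\U=\U-\rho(1-\delta)\U$. Substitute $\U(\mu)=G(w)-\langle\mu,w\rangle-B(\mu,w)$, with $w=w_t$ in the first term and $w=w_{t+1}$ in the second. When the two sides of the market are added as in Eq.~\eqref{eq_potential}, the wage bills cancel. For every feasible $\nu$, we obtain
\begin{equation}\label{eq_identity}
\Phi(\nu)=b_t-A_t(\nu)+\rho R_{t+1}(\nu),
\end{equation}
where $b_t$ does not depend on $\nu$, and
\begin{align*}
A_t(\nu)&=\sum_ym_y\sigma_y\KL(\nu_y\|\gamma_{t,y})+B(\mu(\nu),w_t),\\
R_t(\nu)&=\sum_ym_y\sigma_y(\KL-\delta Q)(\nu_y\|\gamma_{t,y})+(1-\delta)B(\mu(\nu),w_t).
\end{align*}
Since $\delta r_y\leq1$, we have $0\leq R_t\leq A_t$. Since wages and values are bounded, $b_t$, $A_t$, and $R_t$ are bounded uniformly over $t$ and feasible $\nu$.

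\section{Proof of Theorem \ref{thm_main}}\label{app_main}

\paragraph{The stationary equilibrium.}
At constant wages $w$, Eq.~\eqref{eq_motion} describes an irreducible Markov chain with invariant law $\gamma^w$. Stationary equilibria therefore correspond to the solutions of $S(w)=\mu(\gamma^w)$. Let $\Pi_y(w)=\max_\nu\{\Phi_y(\nu)/a-\E_\nu w(k)\}$. By Eq.~\eqref{eq_firm},
\begin{equation}\label{eq_pi}
\Phi_y(\nu)/a-\E_\nu w(k)=\Pi_y(w)-\frac{\sigma}{a}\big((1-\rho)\KL+\rho\delta Q\big)(\nu\|\gamma^w),
\end{equation}
so $\gamma^w$ is the only maximizer. Hence $L=G+\sum_ym_y\Pi_y$ is strictly convex and continuously differentiable, with $\nabla L(w)=S(w)-\mu(\gamma^w)$. Up to additive constants, $G(w)\geq\sum_xn_x\max_{y\in\Y_0}w_{xy}$ and $\Pi_y(w)\geq\max_{x\in\X_0}(-w_{xy})$. Thus $L$ is coercive and has exactly one critical point, $w^*$.

\paragraph{Bounds that hold at all wages.}
\begin{lem}\label{lem_value}
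Let $f(k)=\sum_j\phi_j(k_j)+h(k)$. For every bounded wage sequence and every $t$,
\begin{equation*}
\osc\Big(V_t(k)-\frac1a\sum_j\phi_j(k_j)\Big)\leq T_y\osc h.
\end{equation*}
In particular, $\osc V_t\leq C$ for a constant $C$ that does not depend on wages.
\end{lem}
\begin{proof}
Let a firm with workforce $k'$ make the hires that a firm with workforce $k$ would make, given the same openings and shocks. The two firms pay the same wages and collect the same shocks. Position $j$ has not reopened after $s$ periods with probability $(1-\delta)^s$. The workforces coincide after $N$ periods, where $N$ is the time until all positions have reopened. Therefore
\begin{equation*}
V_t(k)-V_t(k')\leq\frac1a\sum_j\big[\phi_j(k_j)-\phi_j(k_j')\big]+(\osc h)\sum_{s\geq0}\rho^s\Pr[N>s].
\end{equation*}
The last sum is at most $1/(1-\rho)$. It is also at most $\E N=\sum_{i=1}^r1/(i\delta)\leq(1+\log r)/\delta$. For the final claim, take $\phi_j=0$.
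\end{proof}

\begin{lem}\label{lem_box}
There are $M,\eta>0$ with the following property, for every state and every bounded wage sequence. If $\|w_t\|_\infty\geq M$, then some pair $(x,y)$ has either $w_{t,xy}>0$ and $S_{xy}(w_t)-D_{t,xy}\geq\eta$, or $w_{t,xy}<0$ and $D_{t,xy}-S_{xy}(w_t)\geq\eta$.
\end{lem}
\begin{proof}
Suppose $w_{t,xy}\geq M$, and let $\Y'=\{y':w_{t,xy'}\geq M/2\}$. For large $M$, at least half of the workers of type $x$ choose a firm in $\Y'$. By Lemma \ref{lem_value}, a vacancy of type $y'\in\Y'$ chooses $x$ with probability at most $\exp[(C-M/2)/\sigma_{y'}]$. For large $M$, some $y'\in\Y'$ thus has $S_{xy'}-D_{t,xy'}\geq n_x/(4|\Y|)$.

Suppose instead $w_{t,xy}\leq-M$, and let $\X'=\{x':w_{t,x'y}\leq-M/2\}$. A vacancy of type $y$ chooses outside $\X'$ with probability at most $|\X_0|\exp[(C-M/2)/\sigma_y]$. The supply of $\X'$ to $y$ tends to zero as $M\to\infty$, uniformly in the other wages. For large $M$, some $x'\in\X'$ thus has $D_{t,x'y}-S_{x'y}\geq m_y/(4|\X|)$.
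\end{proof}

\paragraph{Existence and uniqueness of the path.}
The map from $V_{t+1}$ to $V_t$ is a $\rho$-contraction in the seminorm $\osc$. By Lemma \ref{lem_value}, replacing $V_s$ by zero at a date $s>t$ changes each of $V_0,\dots,V_t$ by at most $\rho^{s-t}C$ in this seminorm. Hence $D_t$ is a uniform limit of continuous functions of finitely many wages. It is therefore continuous, under coordinatewise convergence, on the set of all bounded wage sequences.

Consider the map that replaces each $w_t$ by the projection of $w_t+D_t-S(w_t)$ on $[-M,M]^{\X\times\Y}$. By the Schauder--Tychonoff theorem, it has a fixed point among the sequences with values in this box. At a fixed point, excess supply requires the wage $-M$, and excess demand requires the wage $M$. Lemma \ref{lem_box} then rules out $\|w_t\|_\infty=M$, so all markets clear.

Let $w$ and $w'$ be two equilibria from $\nu_0$. At each of the two wage sequences, firms weakly prefer their own plan to the other one. Adding these two inequalities and using market clearing gives
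\begin{equation*}
\sum_t\rho^t\langle w_t-w_t',S(w_t)-S(w_t')\rangle\leq0.
\end{equation*}
Since $G$ is strictly convex, $w=w'$ if $\rho>0$. If $\rho=0$, we get $w_0=w_0'$ and hence $\nu_1=\nu_1'$, and we proceed by induction.

\paragraph{From one firm to the market.}
The next lemma is the main step.

\begin{lem}\label{lem_transfer}
Consider an equilibrium, and let $\kappa\in(0,1]$. Suppose that
\begin{equation}\label{eq_mixing}
Q(\nu\|\gamma)\geq\kappa\KL(\nu\|\gamma)
\end{equation}
for every $y$, every $\nu\in\{\nu_{t,y}:t\geq0\}$, and every $\gamma\in\{\gamma_{s,y}:s\geq0\}\cup\{\nu_y^*\}$. Then Eq.~\eqref{eq_rate} holds with $\theta=1-\kappa\delta$, and $w_t\to w^*$.
\end{lem}
\begin{proof}
Throughout, $\nu$ denotes one of the states $\nu_0,\nu_1,\dots$. By Eq.~\eqref{eq_mixing}, $R_s(\nu)\leq\theta A_s(\nu)$ for all $s$.

Let $g(\nu)=\Phi(\nu^*)-\Phi(\nu)$. For the constant wage sequence $w^*$, the function $A_t$ equals $d$, and $0\leq R_t(\nu)\leq\theta d(\nu)$. Both functions vanish at $\nu^*$. Eq.~\eqref{eq_identity} therefore gives
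\begin{equation}\label{eq_gd}
(1-\rho\theta)\,d(\nu)\leq g(\nu)\leq d(\nu).
\end{equation}

Return to the equilibrium wages, and set $e_t=\sum_{s\geq t}\rho^{s-t}(b_s-\Phi(\nu^*))$. By Eq.~\eqref{eq_identity} at $\nu^*$,
\begin{equation}\label{eq_e}
e_t=A_t(\nu^*)+\sum_{s>t}\rho^{s-t}\big[A_s(\nu^*)-R_s(\nu^*)\big]\geq A_t(\nu^*)\geq0.
\end{equation}
With $J_t(\nu)=R_t(\nu)-e_t$, Eq.~\eqref{eq_identity} becomes
\begin{equation}\label{eq_star}
A_t(\nu)-e_t=g(\nu)+\rho J_{t+1}(\nu).
\end{equation}
We use this equation twice.

First, we follow the equilibrium. We have $\KL(\nu_t^j\|\gamma_t)=(\KL-Q_j)(\nu_t\|\gamma_t)$, and market clearing gives $B(D_t,w_t)=0$. Since $\KL$ and $B$ are convex in their first argument, Eq.~\eqref{eq_motion} implies $A_t(\nu_{t+1})\leq R_t(\nu_t)$. Thus Eq.~\eqref{eq_star} at $\nu_{t+1}$ gives
\begin{equation}\label{eq_forward}
J_t(\nu_t)\geq g(\nu_{t+1})+\rho J_{t+1}(\nu_{t+1}).
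\end{equation}
As $g\geq0$ and $J$ is bounded, iterating shows that $J_t(\nu_t)\geq g(\nu_{t+1})\geq0$.

Second, we hold the state fixed while time runs. From $R_t\leq\theta A_t$ and Eq.~\eqref{eq_star},
\begin{equation*}
J_t(\nu)\leq\theta\big[g(\nu)+\rho J_{t+1}(\nu)\big]-(1-\theta)e_t.
\end{equation*}
Iterating in $t$ and using $e_s\geq0$, we obtain
\begin{equation}\label{eq_still}
J_t(\nu)\leq\frac{\theta}{1-\rho\theta}\,g(\nu)-(1-\theta)e_t.
\end{equation}

By Eq.~\eqref{eq_still}, $g(\nu_{t+1})\geq(1/\theta-\rho)J_{t+1}(\nu_{t+1})$. When this is inserted into Eq.~\eqref{eq_forward}, the discount factor cancels:
\begin{equation*}
J_{t+1}(\nu_{t+1})\leq\theta J_t(\nu_t).
\end{equation*}
Hence, for $t\geq1$,
\begin{equation*}
g(\nu_t)\leq J_{t-1}(\nu_{t-1})\leq\theta^{t-1}J_0(\nu_0)\leq\frac{\theta^t}{1-\rho\theta}\,g(\nu_0),
\end{equation*}
and Eq.~\eqref{eq_rate} follows from Eq.~\eqref{eq_gd}.

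Finally, Eq.~\eqref{eq_still} at $\nu_t$ and $J_t(\nu_t)\geq0$ imply $e_t\to0$. By Eq.~\eqref{eq_e},
\begin{equation*}
e_t\geq B(S(w^*),w_t)=G(w_t)-G(w^*)-\langle\nabla G(w^*),w_t-w^*\rangle.
\end{equation*}
Since the wages are bounded and $G$ is strictly convex, $w_t\to w^*$.
\end{proof}

It remains to verify Eq.~\eqref{eq_mixing}, for which we use the argument of \cite{holley1987}. Let $\gamma$ be $\gamma_{s,y}$ or $\nu_y^*$. Wages enter $\log\gamma$ additively across positions. By Lemma \ref{lem_value}, there is thus a positive multiple $\pi$ of a product distribution with $\pi\leq\gamma\leq e^{\Omega}\pi$, where $\Omega=\Delta_yT_y/\sigma_y$. Put $\varphi=\nu/\gamma$ and
\begin{equation*}
\Ent_\pi=\inf_{u>0}\sum_k\pi(k)\big[\varphi(k)\log(\varphi(k)/u)-\varphi(k)+u\big].
\end{equation*}
Define $\Ent_\pi^j$ in the same way, with $u$ allowed to depend on $k_{-j}$. The bracket is nonnegative, so both quantities are increasing in $\pi$, and they are homogeneous of degree one in $\pi$. Also $\Ent_\gamma=\KL(\nu\|\gamma)$ and $\Ent_\gamma^j=Q_j(\nu\|\gamma)$. For product measures, $\Ent_\pi\leq\sum_j\Ent_\pi^j$ \citep[Theorem 4.10]{boucheron2013}. Therefore
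\begin{equation*}
\KL(\nu\|\gamma)\leq e^\Omega\Ent_\pi\leq e^\Omega\sum_j\Ent_\pi^j\leq e^\Omega Q(\nu\|\gamma).
\end{equation*}
This completes the proof of Theorem \ref{thm_main}.

\section{Proof of Theorem \ref{thm_gs}}\label{app_gs}

\paragraph{Part (a).}
We use the following results of \cite{branden2020}. If $F$ is M-concave and $\sigma>0$, the polynomial $\sum_\ell e^{F(\ell)/\sigma}z^\ell/\ell!$ is Lorentzian (their Theorem 3.14). Partial derivatives of Lorentzian polynomials are Lorentzian. The Hessian of a nonzero Lorentzian polynomial of degree at least two has exactly one positive eigenvalue at every positive point (their Theorem 2.16). The proof of the next lemma follows \cite{cryan2021}.

\begin{lem}\label{lem_gs}
Let Assumption \ref{ass_gs} hold, let $\gamma(k)\propto\exp[(f(k)-w(k))/\sigma]$, and let $\nu$ be exchangeable. Let $h_i$ be the relative entropy between the laws of $(k_1,\dots,k_i)$ under $\nu$ and $\gamma$. Then $rh_1\leq\KL(\nu\|\gamma)\leq Q(\nu\|\gamma)$.
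\end{lem}
\begin{proof}
Subtracting wages preserves M-concavity, so $P(z)=\sum_k\gamma(k)\prod_jz_{k_j}$ is Lorentzian. Fix $0\leq i\leq r-2$ and values $k_1,\dots,k_i$ with positive probability under $\nu$. Let the symmetric matrices $N$ and $\Gamma$ be the conditional laws of $(k_{i+1},k_{i+2})$ under $\nu$ and $\gamma$, with marginals $N_1$ and $\Gamma_1$.

The matrix $\Gamma$ is proportional to the Hessian of $\partial_{k_1}\cdots\partial_{k_i}P$ at the vector of ones, $\iota$. It thus has exactly one positive eigenvalue, which implies $(u^\top\Gamma u)(\iota^\top\Gamma\iota)\leq(u^\top\Gamma\iota)^2$ for all $u$. For $u=N_1/\Gamma_1$, this reads $u^\top\Gamma u\leq1$. By Jensen's inequality,
\begin{equation*}
\KL(N\|\Gamma)-2\KL(N_1\|\Gamma_1)=\sum_{x,x'}N_{xx'}\log\frac{N_{xx'}}{\Gamma_{xx'}u_xu_{x'}}\geq-\log(u^\top\Gamma u)\geq0.
\end{equation*}
Averaging over $k_1,\dots,k_i$ gives $h_{i+2}-h_i\geq2(h_{i+1}-h_i)$. So $h_i$ is convex in $i$, with $h_0=0$. Hence $rh_1\leq h_r\leq r(h_r-h_{r-1})=Q(\nu\|\gamma)$.
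\end{proof}

When $\rho=0$, we have $V_t=f$, and Eq.~\eqref{eq_motion} preserves exchangeability. Lemma \ref{lem_transfer} therefore applies with $\kappa=1$.

\paragraph{Part (b).}
We first show that, for any workforces $k$ and $k^\circ$, the entries of $k^\circ$ can be ordered so that
\begin{equation}\label{eq_exchange}
\sum_j\big[f(k_j^\circ,k_{-j})-f(k)\big]\geq f(k^\circ)-f(k).
\end{equation}
This is a standard consequence of M-concavity \citep{murota2003}. If the head counts $\ell$ and $\ell^\circ$ differ, Assumption \ref{ass_gs} provides $i,i'$ with $\ell_i>\ell_i^\circ$, $\ell_{i'}<\ell_{i'}^\circ$, and
\begin{equation*}
F(\ell^\circ)-F(\ell^\circ+\mathbf 1_i-\mathbf 1_{i'})\leq F(\ell-\mathbf 1_i+\mathbf 1_{i'})-F(\ell).
\end{equation*}
Pair an entry $i$ of $k$ with an entry $i'$ of $k^\circ$, replace $\ell^\circ$ by $\ell^\circ+\mathbf 1_i-\mathbf 1_{i'}$, and repeat until $\ell$ is reached. Pair the remaining entries with entries of the same type. Summing the inequalities gives Eq.~\eqref{eq_exchange}.

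Let $\theta=1-\delta$, so that $a=1-\rho\theta$, and let $\Xi=\sum_ym_yr_y\sigma_y\log|\X_0|$. Along the equilibrium, define
\begin{gather*}
u_0=a\,\U(\mu(\nu_0)),\qquad u_{t+1}=\theta u_t+\delta a\,\U(D_t),\\
z_t=\overline W-\sum_ym_y\E_{\nu_{t,y}}f_y-u_t.
\end{gather*}
Concavity of $\U$ gives $u_t\leq a\,\U(\mu(\nu_t))$, so $z_t\geq\overline W-W(\nu_t)\geq0$. Put $I_t=\sum_{s\geq t}\rho^{s-t}z_{s+1}$. Solving the recursion for $u$ shows that
\begin{equation}\label{eq_welfare}
\sum_{s\geq t}\rho^{s-t}\Big[\sum_ym_y\E_{\nu_{s+1,y}}f_y+\delta\,\U(D_s)\Big]=\frac{\overline W}{1-\rho}-\frac{\theta u_t}{a}-I_t.
\end{equation}

Let $\nu^\circ$ maximize $W$, and consider the following alternative plan from date $t$. In every period, each firm draws $k^\circ$ from $\nu^\circ$ independently of everything else, orders it as in Eq.~\eqref{eq_exchange}, and hires $k_j^\circ$ if position $j$ reopens. Under this plan $D'_s=\mu(\nu^\circ)$, and the firms' shocks average to zero. Define $u'_s$, $z'_s$, and $I_t'$ for this plan, starting from $\nu_t$ and $u_t$. Eq.~\eqref{eq_welfare} holds for it too. By Eq.~\eqref{eq_exchange}, $z'_{s+1}\leq\theta z'_s$, and so $I_t'\leq\theta z_t/a$.

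At the equilibrium wages, firms weakly prefer the equilibrium plan, under which their shocks contribute at most $\delta\Xi$ per period. For the workers,
\begin{equation*}
\U(D_s)+\langle D_s,w_s\rangle=G(w_s)\geq\U(D_s')+\langle D_s',w_s\rangle.
\end{equation*}
When the comparisons for firms and workers are added, the wages cancel. By Eq.~\eqref{eq_welfare},
\begin{equation}\label{eq_I}
I_t\leq\frac{\theta z_t}{a}+\frac{\delta\Xi}{1-\rho}.
\end{equation}
Let $\bar I=a\Xi/(1-\rho)$. For $t\geq1$, substituting $z_t=I_{t-1}-\rho I_t$ into Eq.~\eqref{eq_I} gives $I_t-\bar I\leq\theta(I_{t-1}-\bar I)$. For $t=0$, Eq.~\eqref{eq_I} and $\delta\leq a$ give $I_0-\bar I\leq\theta z_0/a$. Hence $z_t\leq I_{t-1}\leq\theta^tz_0/a+\bar I$ for $t\geq1$, which is the claim. For $t=0$, the claim follows from $a\leq1$.

\paragraph{Part (c).}
We use two known facts. A function with finite domain is M-concave if, for every linear perturbation, its maximizers are the lattice points of an integral base polytope \citep[Theorem 6.30]{murota2003}. A polytope is a base polytope if each of its edges is parallel to some $\mathbf 1_i-\mathbf 1_{i'}$ \citep[Theorem 17.1]{fujishige2005}.

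Since $F$ is concave, the set of profit-maximizing head counts at any wages contains all lattice points of its convex hull. Since $F$ is not M-concave, this hull has, at some wages, an edge that is parallel to no $\mathbf 1_i-\mathbf 1_{i'}$. Perturb the wages so that only the points on this edge are optimal, and let $\bar\ell$ be one endpoint. Every replacement of one entry of $\bar\ell$ by another type strictly lowers profit. Perturb again, slightly, in favor of the other endpoint. We obtain wages $\bar w$ and $\zeta>0$ such that $\bar\ell$ does not maximize the profit $v(k)=f(k)-\bar w(k)$, while every such replacement lowers $v$ by at least $2\zeta$.

Give the workers masses $n_x=2rm$, amenities $\beta_x=-\bar w_x$, and independent EV1 shocks with scale $\xi$. Every state is then feasible. Let $\nu_0$ be uniform over the workforces with head count $\bar\ell$. Fix $\sigma$, and let $q>0$ be the smallest hiring probability at $\bar w$.

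Let $w$ clear the market in some state. Then $p_x\leq1/2$ for all $x$, so $w\leq\bar w$. The type with the smallest $w_x-\bar w_x$ is hired with probability at least $q$, and it has the smallest $p_x$. So $p_x\geq q/2$ for all $x$, and $\|w-\bar w\|_\infty\leq\xi\log(2/q)$. As $\xi\to0$, all $w_t$ and $w^*$ thus tend to $\bar w$. Also $B(\cdot,w^*)\to0$, because it equals $\xi$ times a weighted sum of binary relative entropies whose reference probabilities lie in $[q/2,1/2]$. Therefore $d(\nu_t)\to m\sigma\KL(\bar\nu_t\|\gamma^{\bar w})$, where $\bar\nu_t$ solves Eq.~\eqref{eq_motion} at the constant wages $\bar w$. Any valid modulus must then satisfy
\begin{equation*}
\theta^t\geq\frac{\KL(\bar\nu_t\|\gamma^{\bar w})}{\KL(\nu_0\|\gamma^{\bar w})}\quad\forall\;t.
\end{equation*}

For every $\nu$, the quantity $\sigma\KL(\nu\|\gamma^{\bar w})$ is within $\sigma r\log|\X_0|$ of $\max v-\E_\nu v$. A firm leaves $\bar\ell$ with probability at most $|\X_0|e^{-2\zeta/\sigma}$ per period. For $t=\lceil e^{\zeta/\sigma}\rceil$, the ratio above thus tends to one as $\sigma\to0$. For small $\sigma$, we get $\theta^t\geq1/2$, and so $1-\theta\leq(\log2)/t\leq e^{-\zeta/\sigma}$.

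\section{Proof of Theorem \ref{thm_iter}}\label{app_iter}
We show that Eq.~\eqref{eq_update} minimizes an upper bound on a convex objective. The device is that of iterative scaling \citep{darroch1972}; see \cite{gurvits2020} for a related iteration for real stable polynomials.

The matrix $\nabla^2G$ is symmetric, with nonpositive off-diagonal entries and nonnegative row sums. It is therefore bounded by twice its diagonal, and Assumption \ref{ass_elas} gives $\nabla^2G\preceq\diag(S/\alpha)$. This says that $G$ is concave in the variables $\exp(w_{xy}/\alpha_{xy})$. Hence, for any wage change $h$,
\begin{equation}\label{eq_majW}
G(w+h)\leq G(w)+\sum_{x,y}\alpha_{xy}S_{xy}(w)\big(e^{h_{xy}/\alpha_{xy}}-1\big).
\end{equation}
For the firms, we use that distributions $q'$ and $q>0$ on $\X_0$ satisfy, for $\tau>0$ and $h_0=0$,
\begin{equation}\label{eq_gibbs}
-\langle q',h\rangle-\tau\KL(q'\|q)\leq\tau\log\sum_{x\in\X_0}q_xe^{-h_x/\tau}\leq\tau\sum_{x\in\X}q_x\big(e^{-h_x/\tau}-1\big).
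\end{equation}

\paragraph{Part (a).}
Let $q'$ and $q$ be the laws of the entry in a uniformly drawn position under $\nu$ and $\gamma^w$. Then $\E_\nu h(k)=r\langle q',h\rangle$ and $\KL(\nu\|\gamma^w)\geq\KL(q'\|q)$. If $\rho=0$ and Assumption \ref{ass_gs} holds, then $\KL(\nu\|\gamma^w)\geq r\KL(q'\|q)$. This follows from Lemma \ref{lem_gs}, because symmetrizing $\nu$ preserves $q'$ and does not raise the left side.

For either choice of $\tau_y$, the term subtracted on the right of Eq.~\eqref{eq_pi} is thus at least $r\tau_y\KL(q'\|q)$. Subtract $\E_\nu h(k)$ from both sides of Eq.~\eqref{eq_pi}, apply Eq.~\eqref{eq_gibbs}, and maximize over $\nu$. Together with Eq.~\eqref{eq_majW}, this gives
\begin{equation}\label{eq_maj}
L(w+h)-L(w)\leq\sum_{x,y}\Big[\alpha_{xy}S_{xy}\big(e^{h_{xy}/\alpha_{xy}}-1\big)+\tau_yD_{xy}\big(e^{-h_{xy}/\tau_y}-1\big)\Big].
\end{equation}
The step in Eq.~\eqref{eq_update} minimizes each summand. The minimum is $-\psi_{xy}$, where, omitting indices,
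\begin{equation*}
\psi=\alpha S+\tau D-(\alpha+\tau)S^{\alpha/(\alpha+\tau)}D^{\tau/(\alpha+\tau)}.
\end{equation*}
The function $\psi$ is continuous and nonnegative on $[0,\infty)^2$, and it vanishes only if $S=D$. Since $L$ is bounded below, $\psi\to0$ along the iterations. Since $S$ and $D$ are bounded, $\nabla L=S-D\to0$. The iterates remain in a compact level set of $L$, so they converge to its only critical point, $w^*$.

\paragraph{Part (b).}
For a bounded wage sequence $w$, let $\delta\,\Psi(w)$ be the total value of the firms at the start of period $0$, and let $\mathcal L(w)=\sum_t\rho^tG(w_t)+\Psi(w)$. The outside options bound $\mathcal L$ from below.

Fix a type of firm and a bounded sequence $h$, and let primes refer to the optimal plan at $w+h$. Define
\begin{equation*}
\chi_t=\frac1r\sum_j\E_{\nu_t'}\KL\big(\gamma_t'(\cdot\mid k_{-j})\,\big\|\,\gamma_t(\cdot\mid k_{-j})\big).
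\end{equation*}
A logit hiring rule collects shocks worth $\sigma$ times its entropy. At wages $w$, a vacancy that uses $\gamma_t'$ therefore falls short of $Z_{t,j}$ by $\sigma$ times the relative entropy above. Telescoping Eq.~\eqref{eq_bellman} shows that the primed plan, evaluated at $w$, loses $\delta r\sigma\sum_t\rho^t\chi_t$ per firm.

Let $q_t$ and $q_t'$ be the laws of the hire at a random vacancy under the two plans. The chain rule and the data processing inequality give
\begin{align*}
\KL(\nu_{t+1}'\|\nu_{t+1})&\leq\KL(\nu_t'\|\nu_t)+\delta r\chi_t,\\
\KL(q_t'\|q_t)&\leq\KL(\nu_t'\|\nu_t)+\chi_t.
\end{align*}
Since $\nu_0'=\nu_0$, it follows that
\begin{equation*}
\sum_t\rho^t\KL(q_t'\|q_t)\leq\Big(1+\frac{\rho\delta r}{1-\rho}\Big)\sum_t\rho^t\chi_t=\frac{\sigma}{\tau_y}\sum_t\rho^t\chi_t.
\end{equation*}
The contribution of this type to $\Psi(w+h)-\Psi(w)$ is thus at most
\begin{equation*}
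mr\sum_t\rho^t\big[-\langle q_t',h_t\rangle-\tau_y\KL(q_t'\|q_t)\big].
\end{equation*}
By Eq.~\eqref{eq_majW} and \eqref{eq_gibbs}, $\mathcal L$ satisfies Eq.~\eqref{eq_maj} with the right side summed over dates with weights $\rho^t$.

Each iterate is a bounded sequence, because at bounded wages $S$ and $D_t$ are bounded away from zero uniformly in $t$. As in part (a), $S(w_t)-D_t\to0$ along the iterations, for each $t$. By Lemma \ref{lem_box}, the wages of each date eventually lie in $[-M,M]^{\X\times\Y}$. Every subsequence of iterates therefore has a further subsequence that converges coordinatewise to a sequence bounded by $M$. By the continuity of $D_t$, the limit is an equilibrium. The equilibrium is unique by Theorem \ref{thm_main}, so the iterates converge to it.

\newpage
\end{document}
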